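# Computing Equilibria of Passive Set-Valued Lur'e Systems without the Storage Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh and Le gave weakly convergent algorithms for the equilibria of passive set-valued Lur'e systems. Their results require the storage operator, a qualification condition and resolvents of composite operators. We dispense with all three and determine how the condition number $\kappa$ of the unknown storage affects the computation. For a fully split Tseng scheme, the critical step size has the exact order $\ln\ln\kappa/\ln\kappa$. An anchored scheme that uses no information on the storage converges strongly, and it reaches residual $\varepsilon$ in $O(\sqrt\kappa/\varepsilon)$ iterations up to factors logarithmic in $\kappa$. Counted in parallel rounds, the complexity is exactly $\Theta(\sqrt\kappa/\varepsilon)$, whether or not the storage is known. Applications to quasi-variational inequalities and games are given.

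## 1 Introduction

Set-valued Lur'e systems couple a differential equation with a monotone feedback relation. They describe, for instance, circuits with ideal diodes and mechanisms with dry friction (see, e.g., [4, 6]). We are concerned with the rest points of

$$
(\mathcal L)\qquad \dot x=-f(x)+B\lambda,\qquad y=Cx+D\lambda,\qquad \lambda\in-\mathcal F(y).
$$

Here $x$ lies in a real Hilbert space $H_1$, and $y,\lambda$ lie in a real Hilbert space $H_2$. The mapping $f$ is Lipschitz continuous, $B,C,D$ are bounded linear operators, and $\mathcal F$ is maximal monotone. Eliminating $\lambda$ shows that the equilibria are the solutions of

$$
0\in f(x^*)+B(\mathcal F^{-1}+D)^{-1}(Cx^*).\tag{1}
$$

Adly and Le [1] treated the case $D=0$. For general $D$, Khanh and Le [12, Theorem 4] proved weak convergence of a Tseng iteration for passive systems whose storage operator $P$ satisfies $PB=C^T$, under a qualification condition. They reached general passive systems under two further hypotheses [12, Theorem 9]. Both of their algorithms use $P$ and the resolvent of $C^T(\mathcal F^{-1}+D)^{-1}C$, and they asked whether such resolvents can be avoided.

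When $P=I$ and $B=C^T$, the primal-dual method of Combettes and Pesquet [8], which builds on [3, 20], already avoids them. For monotone inclusions with a Lipschitz part, anchored methods give strong convergence and the optimal residual $O(1/n)$ [5, 14, 22].

These results carry over to a passive system if one works in the storage norm. Equivalence of norms, however, multiplies the Lipschitz constant $L$ by $\sqrt\kappa$, where $\kappa$ is the condition number of the storage. This gives steps of order $1/(\sqrt\kappa L)$ and a residual of order $\kappa LR/n$, where $R$ is the initial distance to the solutions. It also requires a bound on $\kappa$, which is hard to obtain for nonlinear $f$. Double-loop methods as in [11] pay a factor logarithmic in the accuracy. Cutting-plane methods for contractions in an unknown Euclidean norm (see [9] and the references therein) have a cost that grows with the dimension.

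Our starting point is an interpolation inequality (Lemma 4). It shows that passivity reduces the factor $\sqrt\kappa$ in the Lipschitz constant to $1+2\ln\kappa$. We assume only that an equilibrium exists and that the system is passive, possibly after an unknown rescaling of the feedback channels. We then prove three results.

- A fully split Tseng scheme converges with steps of order $\ln\ln\kappa/(L\ln\kappa)$, and this order is sharp (Theorem 5).
- A fully split scheme that needs neither $P$ nor $\kappa$ converges strongly. For large $\kappa$, it reaches residual $\varepsilon$ in $O(\sqrt\kappa\,\ln\kappa\,(\ln\ln\kappa)^2LR/\varepsilon)$ iterations (Theorem 7).
- The best residual that can be guaranteed after $n$ parallel rounds has order $LR\min\{1,\sqrt\kappa/n\}$. The lower bound holds for randomized methods that know $P$, while the upper bound does not use $P$ (Theorem 8).

Section 2 collects the tools, and Section 3 proves these results. Sections 4 and 5 apply them to quasi-variational inequalities and Nash games. Section 6 gives an example, and Section 7 concludes.

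## 2 Notation and preliminaries

Let $H$ be a real Hilbert space. A bounded symmetric operator $G$ is *positive definite* if $G\ge cI$ for some $c>0$. We then write $\langle z,z'\rangle_G=\langle Gz,z'\rangle$ and denote the associated norm by $\|\cdot\|_G$. An operator is *$G$-monotone* if it is monotone for this inner product. The resolvent of $A$ is $J_A=(I+A)^{-1}$, the normal cone to a closed convex set $\Omega$ is $N_\Omega$, and $t_+=\max\{t,0\}$.

**Proposition 1** (see [2]).

(a) *A monotone operator $A$ is maximal if and only if $I+A$ is onto. In that case $J_{\gamma A}$ is nonexpansive on $H$ for every $\gamma>0$, the set $A^{-1}(0)$ is closed and convex, and the graph of $A$ is sequentially weak–strong closed.*

(b) *Adding a monotone Lipschitz mapping $H\to H$ preserves maximal monotonicity.*

(c) *Let $Z\ne\emptyset$. If $\|z_n-z\|$ converges for every $z\in Z$ and all weak sequential cluster points of $(z_n)$ lie in $Z$, then $(z_n)$ converges weakly to a point of $Z$.*

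**Proposition 2** (Phragmén–Lindelöf [18, Theorem 12.9]). *Let $\varphi$ be entire, with $|\varphi|\le1$ on the boundary of the strip $0\le\operatorname{Re}s\le1$. If $|\varphi(s)|\le\exp(c\,\mathrm e^{b|\operatorname{Im}s|})$ in the strip for some $c>0$ and $b<\pi$, then $|\varphi|\le1$ in the strip.*

**Definition 1** ([12]). Let $P$ be symmetric and positive definite. The system $(f,B,C,D)$ is *$P$-passive* if, for all $x,x'\in H_1$ and $v\in H_2$,

$$
\langle P(f(x)-f(x')),x-x'\rangle+\langle(PB-C^T)v,x-x'\rangle+\langle Dv,v\rangle\ge0 .
$$

## 3 Main results

We work under the following assumptions.

**Assumption 1.** $H_2=Y_1\times\dots\times Y_d$ and $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_d$, where $\mathcal F_i$ is maximal monotone on the Hilbert space $Y_i$. The choice $d=1$ is allowed.

**Assumption 2.** The mapping $f$ is $L_f$-Lipschitz. There exist a symmetric positive definite $P$ and $W=\operatorname{diag}(w_1I,\dots,w_dI)$, with all $w_i>0$, such that $(f,B,WC,WD)$ is $P$-passive.

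**Assumption 3.** Inclusion (1) has a solution.

**Remark 1.** The systems of [12, Theorems 4 and 9] satisfy Assumptions 1 and 2 with $W=I$. Assumption 3 is necessary and is tacit in [12]. We do not require $PB=C^T$, semi-coercivity of $D$, or the range conditions in Assumptions 3 and 4 of [12].

As in [3, 8], we keep the multiplier $v=-\lambda$ as an unknown. On $H=H_1\times H_2$, set

$$
T(x,v)=(f(x)+Bv,\;Dv-Cx),\qquad A(x,v)=\{0\}\times\mathcal F^{-1}(v),\qquad M=T+A .
$$

By Moreau's identity, $J_{\gamma A}(x,v)=(x,\,v-\gamma J_{\mathcal F/\gamma}(v/\gamma))$. Let $L>0$ be a Lipschitz constant of $T$ in the original norm, for example $\max\{L_f,\|D\|\}+\max\{\|B\|,\|C\|\}$.

Put $Q=\operatorname{diag}(P,W)$ and $\kappa=\|Q\|\,\|Q^{-1}\|$. After multiplying $P$ and $W$ by a common constant, we have $I\le Q\le\kappa I$. For a starting point $z_0\in H$, we write

$$
Z=M^{-1}(0),\qquad R=\operatorname{dist}(z_0,Z),\qquad \ell=1+2\ln\kappa .
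$$

**Lemma 3.** *Let Assumptions 1 and 2 hold. A point $x$ solves (1) if and only if $(x,v)\in Z$ for some $v$. Moreover, $T$ is $Q$-monotone, $A$ is $Q^\theta$-monotone for every $\theta\in[0,1]$, and $M$ is maximal $Q$-monotone.*

*Proof.* The relation $(x,v)\in Z$ means that $f(x)+Bv=0$ and $Cx\in(\mathcal F^{-1}+D)v$, which gives the first claim. Written out, the $Q$-monotonicity of $T$ is the passivity inequality of Assumption 2. The claim on $A$ holds because each $w_i^\theta\mathcal F_i^{-1}$ is monotone. Since $I+A$ is onto, Proposition 1(a) and (b) give the maximality of $M$. ∎

The next lemma combines a Lipschitz bound in one norm with monotonicity in another. Its first inequality does not involve $\kappa$.

**Lemma 4.** *Let $Q$ be symmetric with $I\le Q\le\kappa I$, and let $T:H\to H$ be $L$-Lipschitz and $Q$-monotone. For $\alpha\in(0,1]$, $G=Q^{1-\alpha}$ and all $z,z'\in H$,*

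$$
\|Tz-Tz'\|_G^2\le L^2\|z-z'\|_G^2+2L\cot\frac{\pi\alpha}2\,\langle Tz-Tz',z-z'\rangle_G .\tag{2}
$$

*Consequently, $T$ is $L\cot(\pi\alpha/4)$-Lipschitz for $\|\cdot\|_G$ and $\ell L$-Lipschitz for $\|\cdot\|_Q$.*

*Proof.* First let $H$ be finite dimensional and let $T=S$ be linear. By homogeneity and continuity in $L$, we may suppose that $L=1$ and $\|S\|<1$. Complexify $H$, with the inner product linear in its first argument. Fix a vector $\xi$ and consider the entire function

$$
h(s)=\mathrm e^{i\pi s/2}\big\langle Q^{s/2}(I-iS)(I+iS)^{-1}Q^{-s/2}\xi,\ \xi\big\rangle .
$$

For $s=\theta+it$, put $x=(I+iS)^{-1}Q^{-s/2}\xi$. Then $h(s)=\mathrm e^{i\pi s/2}\langle x-iSx,\,x+iSx\rangle_{Q^\theta}$, so

$$
\mathrm e^{\pi t/2}\operatorname{Re}h(s)=\cos\frac{\pi\theta}2\,\big(\|x\|^2_{Q^\theta}-\|Sx\|^2_{Q^\theta}\big)+2\sin\frac{\pi\theta}2\,\operatorname{Re}\langle Sx,x\rangle_{Q^\theta}.
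$$

This is nonnegative for $\theta=0$ because $\|S\|<1$, and for $\theta=1$ because $S$ is $Q$-monotone. In the strip, $|h(s)|\le c\,\mathrm e^{\pi|t|/2}$. Proposition 2 applied to $\mathrm e^{-h}$ gives $\operatorname{Re}h(1-\alpha)\ge0$. Since $\xi$ is arbitrary, so is $x$, and (2) follows.

Next let $T$ be nonlinear, still in finite dimension. Convolution with a mollifier preserves both hypotheses, so by passing to the limit we may take $T$ smooth. Then $Tz-Tz'=S(z-z')$, where $S=\int_0^1T'(z'+t(z-z'))\,dt$ is $Q$-monotone and $\|S\|\le L$. The linear case applies.

Now let $H$ be arbitrary and let $Q$ have finite spectrum. The spectral components of $z$, $z'$ and $Tz-Tz'$ span a finite-dimensional $Q$-invariant subspace $X$. The previous case, applied to $\operatorname{proj}_X\circ\,T|_X$, gives (2).

For general $Q$, choose symmetric $Q_k\ge I$ with finite spectrum such that $\epsilon_k=\|Q_k-Q\|\to0$. The mapping $T+\epsilon_kLI$ is $Q_k$-monotone and $(1+\epsilon_k)L$-Lipschitz. Apply (2) to it and let $k\to\infty$.

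By (2) and the Cauchy–Schwarz inequality, the Lipschitz constant for $\|\cdot\|_G$ is at most $L(\cot\frac{\pi\alpha}2+\csc\frac{\pi\alpha}2)=L\cot\frac{\pi\alpha}4$. Since $G\le Q\le\kappa^\alpha G$, the constant for $\|\cdot\|_Q$ is at most $\kappa^{\alpha/2}L\cot\frac{\pi\alpha}4$. If $\ln\kappa\ge2$, the choice $\alpha=2/\ln\kappa$ bounds it by $(2\mathrm e/\pi)L\ln\kappa\le\ell L$. Otherwise, $\alpha=1$ gives $\sqrt\kappa L\le\ell L$. ∎

The first algorithm is Tseng's iteration [20] for $T+A$. It uses only $f$, $B$, $C$, $D$ and one resolvent of $\mathcal F$ per step.

**Algorithm 1.** Given $z_0\in H$ and $\gamma>0$, compute for $n\ge0$

$$
y_n=J_{\gamma A}(z_n-\gamma Tz_n),\qquad z_{n+1}=y_n-\gamma(Ty_n-Tz_n).
$$

Lemma 4 and Tseng's theorem give convergence when $\gamma\ell L<1$. For large $\kappa$, inequality (2) allows still longer steps, and we can identify their exact order.

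**Theorem 5.** *Let $0<\eta=\gamma L\le1/8$.*

(i) *If Assumptions 1–3 hold and*
$$\ln\kappa\le\frac1{6\eta}\ln\frac1{4\eta},$$
*then the sequence $(z_n)$ of Algorithm 1 converges weakly to a point $(x^*,v^*)\in Z$. In particular, $x^*$ is an equilibrium of $(\mathcal L)$.*

(ii) *There are a finite-dimensional system satisfying Assumptions 1–3, with $PB=C^T$, $W=I$ and*
$$\ln\kappa\le\frac{45}{\eta}\ln\frac4{\eta},$$
*and a starting point for which $\|z_n\|\to\infty$.*

*Proof.* (i) Put $g_n=(z_n-y_n)/\gamma$, $e_n=Ty_n-Tz_n$ and $r_n=g_n+e_n$. Then $r_n-Ty_n\in Ay_n$ and $z_{n+1}=z_n-\gamma r_n$. For $z^*\in Z$, the inequality $\langle r_n,y_n-z^*\rangle_Q\ge0$ gives

$$
\|z_{n+1}-z^*\|_Q^2\le\|z_n-z^*\|_Q^2-\gamma^2\|g_n\|_Q^2+\gamma^2\|e_n\|_Q^2.\tag{3}
$$

We bound the last term after summation over $n$, working in an intermediate norm. Let $\alpha=\frac2\pi\arctan(16\eta)$ and $G=Q^{1-\alpha}$. Then $2L\cot\frac{\pi\alpha}2=\frac1{8\gamma}$, and the Lipschitz constant of $T$ for $\|\cdot\|_G$ is at most $L+\frac1{8\gamma}\le\frac1{4\gamma}$.

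For $n\ge1$ we have

$$
y_n-y_{n-1}=-\gamma(g_n+e_{n-1})=-\gamma r_n+\gamma(e_n-e_{n-1}).
$$

Since $A$ is $G$-monotone,

$$
\begin{aligned}
\langle Ty_n-Ty_{n-1},y_n-y_{n-1}\rangle_G&\le\langle r_n-r_{n-1},y_n-y_{n-1}\rangle_G\\
&\le\tfrac\gamma2\big(\|r_{n-1}\|_G^2-\|r_n\|_G^2+\|e_n-e_{n-1}\|_G^2\big).
\end{aligned}
$$

Hence (2) yields

$$
\|Ty_n-Ty_{n-1}\|_G^2\le\eta^2\|g_n+e_{n-1}\|_G^2+\tfrac1{16}\big(\|r_{n-1}\|_G^2-\|r_n\|_G^2+\|e_n-e_{n-1}\|_G^2\big).
$$

Also $\|Ty_{n-1}-Tz_n\|_G\le\frac14\|e_{n-1}\|_G$, so

$$
\|e_n\|_G^2\le2\|Ty_n-Ty_{n-1}\|_G^2+\tfrac18\|e_{n-1}\|_G^2 .
$$

Combining these bounds and using $4\eta^2\le1/16$, we obtain

$$
\tfrac34\|e_n\|_G^2-\tfrac7{16}\|e_{n-1}\|_G^2\le4\eta^2\|g_n\|_G^2+\tfrac18\big(\|r_{n-1}\|_G^2-\|r_n\|_G^2\big).
$$

Sum this inequality and use $G\le Q\le\kappa^\alpha G$. For a constant $c$ independent of $N$,

$$
\sum_{n=0}^N\|e_n\|_Q^2\le\tfrac{64}5\,\eta^2\kappa^\alpha\sum_{n=0}^N\|g_n\|_Q^2+c .
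$$

Since $\alpha\le12\eta$, the hypothesis gives $16\eta^2\kappa^\alpha\le1$. The coefficient on the right is therefore at most $4/5$.

Summing (3) now shows that $\sum\|g_n\|_Q^2$ and $\sum\|e_n\|_Q^2$ are finite. By (3) again, $\|z_n-z^*\|_Q$ converges for every $z^*\in Z$. Moreover, $r_n\in My_n$, $r_n\to0$ and $z_n-y_n\to0$. Proposition 1(a) and (c) give the conclusion.

(ii) By scaling we may take $L=4$, so that $\gamma\le1/32$. Put

$$
m=\lceil8\gamma^{-1}\ln\gamma^{-1}\rceil,\qquad\delta=1/m,\qquad\epsilon=\gamma\delta,\qquad\rho=1+\epsilon+\epsilon^2 .
$$

Then $\delta\ge\gamma^2$ and $\epsilon\ge\gamma^3$. On $\mathbb R^m$, with canonical basis $(u_k)$, define

$$
(Va)_k=a_k+2\sum_{i<k}a_i,\qquad (Ub)_k=b_k-b_{k+1}\quad(b_{m+1}=0).
$$

Both operators are monotone, because $\langle Va,a\rangle=(\sum a_k)^2$ and $\|I-U\|\le1$. If $\phi,\psi:\mathbb R\to\mathbb R$ are $\delta$-Lipschitz and vanish at $0$, then

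$$
g(a,b)=\big(\delta a+Va+\phi(b_1)u_1,\ \ \delta b+Ub-\psi(a_m)u_m\big)
$$

is monotone and vanishes at $0$.

Let $\Gamma=\operatorname{diag}(2,4,\dots,2^m)$ act on each of the two factors. Set $f=\Gamma^{-1}\circ g\circ\Gamma$ and $P=\Gamma^2$, so that $Pf$ is monotone. The matrices $\Gamma^{-1}V\Gamma$ and $\Gamma^{-1}U\Gamma$ have norm at most $3$, and $\phi,\psi$ link coordinates of equal weight. Thus $f$ is Lipschitz with constant $3+2\delta\le4$.

Take $H_2=\mathbb R$, $B=C=D=0$, $\mathcal F=W=I$ and $v_0=0$. Assumptions 1–3 hold, and $\ln\kappa=m\ln4\le\frac{45}\eta\ln\frac4\eta$. In the variable $p=\Gamma x$, Algorithm 1 reads

$$
p_{n+1}=p_n-\gamma g\big(p_n-\gamma g(p_n)\big).
$$

It remains to choose $\phi$ and $\psi$. Let $q=\frac{1+\gamma}{1-\gamma}$ and $\beta=2/\epsilon^3$. Define $\hat a_1=1$, $\hat a_k=q^{k-1}-q^{k-2}$ for $k\ge2$, and $\hat b_k=\beta(1+2\delta)^{k-1}$. Then

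$$
V\hat a=\gamma^{-1}\hat a-(\gamma^{-1}-1)u_1,\qquad U\hat b=-2\delta\hat b+\beta(1+2\delta)^mu_m,\tag{4}
$$

and $\hat a_m\ge2\gamma\,\mathrm e^{2\gamma(m-2)}\ge\gamma^{-15}$.

Let $\chi(t)=t$ for $t\le1$. For $t\ge1$, let $\chi$ be the piecewise affine interpolant of

$$
\chi(\rho^n)=\rho^n,\qquad\chi\big((1+\epsilon)\rho^n\big)=-\epsilon\rho^n\qquad(n\ge0).
$$

Its slopes are $1$, $-(1+\epsilon)/\epsilon$ and $(1+\epsilon)^2/\epsilon^2$, so $\chi$ is $2\epsilon^{-2}$-Lipschitz. Set

$$
\phi(t)=(\gamma^{-1}-1)\chi(t/\beta),\qquad\psi(s)=\frac{\beta(1+2\delta)^m}{\hat a_m}\max\Big\{s,\,-\frac{1+\epsilon}\epsilon s\Big\}.
$$

Their Lipschitz constants are at most $\epsilon/\gamma=\delta$ and $4\mathrm e^2/(\epsilon^4\hat a_m)\le4\mathrm e^2\gamma^3\le\delta$, respectively.

By (4), whenever $(s,t)$ equals $\rho^n(1,1)$ or $\rho^n(-\epsilon,1+\epsilon)$,

$$
\gamma g(s\hat a,t\hat b)=\big((1+\epsilon)s\hat a,\,-\epsilon t\hat b\big).
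$$

If $p_n=\rho^n(\hat a,\hat b)$, it follows that $p_n-\gamma g(p_n)=\rho^n(-\epsilon\hat a,(1+\epsilon)\hat b)$, and then $p_{n+1}=\rho^{n+1}(\hat a,\hat b)$. The orbit of $(\hat a,\hat b)$ therefore tends to infinity. ∎

**Remark 2.** (i) For large $\kappa$, convergence holds whenever $\gamma L\le\frac1{12}\frac{\ln\ln\kappa}{\ln\kappa}$. Every step with $45\frac{\ln\ln\kappa}{\ln\kappa}\le\gamma L\le\frac18$ fails for some system with condition number at most $\kappa$.

(ii) The proof of Lemma 4 uses Stein's method of analytic families [19]. For a linear operator that is *symmetric* in the second inner product, the Krein–Lax theorem [13] says that no factor is lost. For monotone operators the logarithm is necessary, since $\|\Gamma^{-1}V\Gamma\|\le3$ while $\|V\|\ge m$. Up to transposition, $V$ is also the extremal matrix of Davies and Simon [10].

Next we obtain strong convergence and a rate without any bound on $\kappa$. We use the anchored iteration of Lee and Kim [14], in the composite form of Cai, Oikonomou and Zheng [5]. With $r_0=0$, it reads

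$$
\hat z_n=\frac{z_0+nz_n}{n+1},\qquad y_n=\hat z_n-\frac{\gamma n}{n+1}r_n,\qquad r_{n+1}=\frac{\hat z_n-z_{n+1}}\gamma+e_{n+1},\tag{5}
$$

where

$$
z_{n+1}=J_{\gamma A}(\hat z_n-\gamma Ty_n),\qquad e_{n+1}=Tz_{n+1}-Ty_n.\tag{6}
$$

The residual $r_n$ belongs to $Mz_n$ for $n\ge1$. We monitor the following quantity, which is computed in the original norm:

$$
\omega_n=\Big(n^2\|r_n\|^2+\sum_{i=1}^ni^2\|e_i\|^2\Big)^{1/2}.
$$

Part (i) of the next lemma uses the potential of [5, 14]. Part (ii) follows the usual argument for inexact Halpern iterations [21].

**Lemma 6.** *Let Assumptions 1–3 hold, let $\gamma>0$, and consider any sequences satisfying (5) with $r_n\in Mz_n$ for $n\ge1$.*

(i) *If $2\gamma^2\|e_{n+1}\|_Q^2\le\|z_{n+1}-y_n\|_Q^2$ for all $n$, then $\omega_n\le2\sqrt\kappa R/\gamma$ for all $n$.*

(ii) *If $(\omega_n)$ is bounded, then $(z_n)$ converges strongly to the $Q$-projection of $z_0$ onto $Z$.*

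*Proof.* (i) Put $g_n=r_{n+1}-e_{n+1}$. By (5),

$$
z_{n+1}-z_n=\frac{z_0-z_n}{n+1}-\gamma g_n,\qquad n(z_{n+1}-z_n)=z_0-z_{n+1}-\gamma(n+1)g_n,
$$

and $z_{n+1}-y_n=-\gamma(g_n-\frac n{n+1}r_n)$. Let

$$
E_n=\tfrac\gamma2n^2\|r_n\|_Q^2+n\langle r_n,z_n-z_0\rangle_Q .
$$

Pairing the first identity with $r_n$ and the second with $r_{n+1}$, we find

$$
E_{n+1}-E_n+n(n+1)\langle r_{n+1}-r_n,z_{n+1}-z_n\rangle_Q=\frac{(n+1)^2}{2\gamma}\big(\gamma^2\|e_{n+1}\|_Q^2-\|z_{n+1}-y_n\|_Q^2\big).
$$

Monotonicity and the hypothesis give $E_n\le-\frac\gamma2\sum_{i\le n}i^2\|e_i\|_Q^2$. Let $\tilde\omega_n\ge\omega_n$ be the analogue of $\omega_n$ in the norm $\|\cdot\|_Q$. For $z^*\in Z$,

$$
\tfrac\gamma2\tilde\omega_n^2\le n\langle r_n,z_0-z_n\rangle_Q\le n\langle r_n,z_0-z^*\rangle_Q\le\tilde\omega_n\sqrt\kappa\,\|z_0-z^*\| .
$$

Taking the infimum over $z^*$ proves (i).

(ii) The hypothesis gives $r_n\to0$, $ne_n\to0$ and $\sum\|e_n\|<\infty$. Let $p$ be the $Q$-projection of $z_0$ onto $Z$. Since $z_{n+1}=J_{\gamma M}(\hat z_n+\gamma e_{n+1})$,

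$$
\|z_{n+1}-p\|_Q\le\|\hat z_n-p\|_Q+\gamma\|e_{n+1}\|_Q .
$$

Thus $(z_n)$ is bounded. Its weak cluster points lie in $Z$, so $\limsup\langle z_0-p,z_n-p\rangle_Q\le0$. Squaring the last display gives

$$
(n+1)^2\|z_{n+1}-p\|_Q^2\le n^2\|z_n-p\|_Q^2+2n\langle z_0-p,z_n-p\rangle_Q+o(n).
$$

Summing and dividing by $n^2$, we conclude that $z_n\to p$. ∎

Part (ii) holds for every step size. It therefore suffices to restart whenever $\omega_n$ becomes too large.

**Algorithm 2.** Perform one step of (5)–(6) with $\gamma=1/L$ and set $\sigma=\|r_1\|$. If $\sigma=0$, stop, since $z_1\in Z$. Otherwise, for $k=1,2,\dots$ and, for each $k$, for $j=1,\dots,k$:

> Run (5)–(6) from $z_0$ with $\gamma=2^{-j}/L$. Abandon this run at the first $n$ for which $\omega_n>2^k\sigma/j^2$.

**Theorem 7.** *Let Assumptions 1–3 hold and let $\sigma>0$. Algorithm 2 abandons only finitely many runs. Its last run converges strongly to a point $(x^*,v^*)\in Z$, with $\|r_n\|=O(1/n)$. For $0<\varepsilon\le\sigma$, the number of iterations with $\|r_n\|>\varepsilon$, counted over all runs, is at most*

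$$
216\,\ell\,\big(\log_2(3\ell)\big)^2\,\frac{\sqrt\kappa\,LR}\varepsilon .
$$

*Proof.* For $\gamma\le1/L$, the mapping $I-J_{\gamma A}(I-\gamma T)$ is $3$-Lipschitz and vanishes on $Z$. Hence

$$
\|z_0-J_{\gamma A}(z_0-\gamma Tz_0)\|\le3R\qquad\text{and}\qquad\sigma\le6LR.\tag{7}
$$

Let $j_*$ be the least integer with $2^{j_*}\ge\sqrt2\,\ell$, so that $j_*\ge1$ and $2^{j_*}<3\ell$. Put $K=6j_*^22^{j_*}\sqrt\kappa LR$. Let $k_*$ be the least integer with $2^{k_*}\sigma\ge K$. By (7), $k_*\ge j_*$.

For $\gamma=2^{-j_*}/L$, Lemma 4 shows that the hypothesis of Lemma 6(i) holds. Then $\omega_n\le2^{j_*+1}\sqrt\kappa LR\le K/j_*^2$, so the run $(k_*,j_*)$ is never abandoned. The last run is thus this one or an earlier one. It has bounded $\omega_n$, which gives the rate and, by Lemma 6(ii), strong convergence.

Since $n\|r_n\|\le\omega_n$, the run $(k,j)$ has at most $1+2^k\sigma/(j^2\varepsilon)$ iterations with $\|r_n\|>\varepsilon$. The total is at most

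$$
\sum_{k\le k_*}\Big(k+\frac{2^{k+1}\sigma}\varepsilon\Big)\le\frac{6\cdot2^{k_*}\sigma}\varepsilon\le\frac{12K}\varepsilon ,
$$

which gives the stated bound. ∎

**Remark 3.** If $\kappa$ is known, no restart is needed. The step $\gamma=1/(\sqrt2\,\ell L)$ gives $\|r_n\|\le2\sqrt2\,(1+2\ln\kappa)\sqrt\kappa\,LR/n$.

We finally show that the factor $\sqrt\kappa$ is intrinsic. Take $z_0=0$. Let $\mathcal S(\kappa,L,R)$ be the class of systems satisfying Assumptions 1–3 whose condition number, Lipschitz constant and initial distance are at most $\kappa$, $L$ and $R$.

An *$n$-round method* is given the spaces and $B,C,D,\mathcal F,L$. In each of $n$ rounds it evaluates $f$ at up to $p$ points, chosen from the answers of earlier rounds. It then returns a point $z$. The integer $p$ is arbitrary but independent of the dimension. Sequential methods correspond to $p=1$.

**Theorem 8.** *Let $\kappa\ge1$, $L,R>0$ and $n\ge1$.*

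(i) *For every randomized $n$-round method, even one that is given $P$ and $W$, there is a finite-dimensional system in $\mathcal S(\kappa,L,R)$ for which, with probability at least $1/2$,*
$$\operatorname{dist}(0,Mz)\ge\tfrac1{432}\,LR\min\{1,\sqrt\kappa/n\}.$$

(ii) *There is a deterministic $(3n+2)$-round method, using none of $P,W,\kappa,R$, such that on all of $\mathcal S(\kappa,L,R)$,*
$$\operatorname{dist}(0,Mz)\le18\,LR\min\{1,\sqrt\kappa/n\}.$$

*Proof.* (i) We use hidden chains of coordinates, in the manner of [7, 16], and couple two chains with different storage weights. Put

$$
m=3n,\qquad\delta=\frac1{2m},\qquad q=1-\delta,\qquad a=\min\Big\{1,\frac{\sqrt\kappa}m\Big\},\qquad\tau=\frac a{16m}.
$$

Note that $q^m\ge1/2$. By scaling, we may take $L=3$ and $R=\sqrt m$.

Let $X=(\mathbb R^N)^m$ with $N$ large. Independently for each $k$, let $u_k$ be a uniformly random coordinate vector of the $k$th factor. Let $\Pi$ be the projection onto the ball of radius $m^2$ centered at $0$, and define

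$$
S(x)=x-q\sum_{k=1}^{m-1}\big(\langle\Pi x,u_k\rangle-\tau\big)_+u_{k+1}.
$$

This mapping is $2$-Lipschitz and $\delta$-strongly monotone, and $S(0)=0$.

Let $\xi_1=1$ and $\xi_{k+1}=q(\xi_k-\tau)$. Then $1\ge\xi_k\ge q^m-m\tau\ge\frac14+\tau$ for $k\le m$. So $x^*=\sum\xi_ku_k$ satisfies $S(x^*)=u_1$ and $\|x^*\|\le\sqrt m$. On $H_1=X\times X$, set

$$
f(x,x')=\Big(S(x)-u_1,\ \ S(x')-a\min\Big\{\frac{\|x-x^*\|}{\sqrt n},\frac14\Big\}\sum_{k\le n}u_k\Big).
$$

Then $f$ is $3$-Lipschitz and vanishes at $(x^*,0)$. For $P=\operatorname{diag}(\kappa I,I)$, the mapping $Pf$ is monotone, because $\kappa\delta s^2+\delta t^2\ge ast$ for all $s,t\ge0$. With $H_2=\mathbb R$, $B=C=D=0$ and $\mathcal F=W=I$, we obtain a system in $\mathcal S(\kappa,3,\sqrt m)$.

Call $(x,x')$ *$j$-blind* if $\langle\Pi x,u_k\rangle\le\tau$ and $\langle\Pi x',u_k\rangle\le\tau$ for all $k>j$. If $n\le j\le2n$, such a point satisfies

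$$
\|x-x^*\|\ge\|\Pi x-x^*\|\ge\sqrt n/4 .
$$

At such a point, $f$ coincides with the mapping $f_j$ obtained by replacing the minimum by $1/4$ and keeping only the terms $k\le j$ in $S$. The mapping $f_j$ depends only on $u_1,\dots,u_{j+1}$.

Answer the queries of round $t$ with $f_{n+t-1}$, and regard the output as round $n+1$. The points of round $t$ are then independent of the $u_k$ with $k\ge n+t$. A vector of norm at most $m^2$ has at most $m^4/\tau^2$ coordinates above $\tau$. So, except with probability at most $2(np+1)m^5/(\tau^2N)$, every point of every round $t$ is $(n+t-1)$-blind. On this event all answers are the true values of $f$.

Take $N$ large and average over $(u_k)$. We obtain a fixed system for which the output $(x,x')$ is $2n$-blind with probability at least $1/2$.

For such an output, the second component of $f$ is $w=S(x')-\frac a4\sum_{k\le n}u_k$. If $\|x'\|>m^2$, then $\|w\|\ge\delta m^2-\sqrt n/4\ge m/4$. Otherwise $\Pi x'=x'$. Using $t_+\ge t$ and telescoping, we get

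$$
\sum_{k=1}^mq^{m-k}\langle w,u_k\rangle\le\langle x',u_m\rangle+(m-1)\tau-\frac{an}8\le-\frac{an}{16}.
$$

In both cases $\operatorname{dist}(0,Mz)\ge\|w\|\ge an/(16\sqrt m)=aLR/144$. Since $a\ge\frac13\min\{1,\sqrt\kappa/n\}$, this proves (i).

(ii) Let $\gamma=1/(4L)$ and consider the implicit sequence $z_{i+1}=J_{\gamma M}(\hat z_i)$. It satisfies (5) with $e_i=0$, so Lemma 6(i) gives $\|r_n\|\le8\sqrt\kappa LR/n$.

We approximate its first $n$ terms simultaneously, as in waveform relaxation [15]. The vector $(z_1,\dots,z_n)$ is a fixed point of the mapping

$$
\Phi(\zeta)_i=J_{\gamma A}\Big(\frac{i-1}i\zeta_{i-1}-\gamma T\zeta_i\Big),\qquad i=1,\dots,n\quad(\zeta_0=0).
$$

One application of $\Phi$ costs one round, and $\Phi$ is a $\frac12$-contraction for the norm $\max_i4^{-i}\|\zeta_i\|$. Let $\zeta^t=\Phi^t(0)$. By (7), the initial error in this norm is at most $2R$. Thus $\|\zeta_i^t-z_i\|\le2^{1-n}R\le R/n$ for all $i$ and all $t\ge3n$.

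For $t=3n$, the vector

$$
r=\frac1\gamma\Big(\frac{n-1}n\zeta^t_{n-1}-\zeta_n^{t+1}\Big)+T\zeta_n^{t+1}-T\zeta_n^t\in M\zeta_n^{t+1}
$$

is available after $3n+2$ rounds, and $\|r-r_n\|\le10LR/n$. Hence $\|r\|\le18\sqrt\kappa LR/n$.

In parallel, perform the preliminary step of Algorithm 2, whose residual is at most $6LR$ by (7). Return the point with the smaller computed residual. ∎

## 4 Applications to quasi-variational inequalities

Let $H_1=H_2$, $B=C=I$ and $\mathcal F=N_\Omega$, where $\Omega=\Omega_1\times\dots\times\Omega_d$ is nonempty, closed and convex. Then $(x,v)\in Z$ means that $v=-f(x)\in N_\Omega(x+Df(x))$. As observed in [12], inclusion (1) becomes

$$
0\in f(x)+N_{K(x)}(x),\qquad K(x)=\Omega-Df(x).\tag{8}
$$

**Corollary 9.** *Suppose that (8) has a solution, that $f$ is Lipschitz, and that $Wf$ and $WD$ are monotone for some $W=\operatorname{diag}(w_iI)$ with $w_i>0$. Then the first components generated by Algorithm 2 converge strongly to a solution of (8), unless the algorithm stops at one. The bound of Theorem 7 holds with $\kappa=\max w_i/\min w_i$. The algorithm evaluates only $f$, $D$ and the projections onto the $\Omega_i$.*

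*Proof.* With $P=W$, the mixed term in the passivity inequality vanishes, so Assumption 2 holds. Moreover, $J_{\mathcal F/\gamma}=\operatorname{proj}_\Omega$. Apply Theorem 7. ∎

## 5 Applications to Nash games

Consider the game of [12, Example 1]. Player $i$ minimizes $\langle g_i(x^{-i}),x^i\rangle$ over $\Omega_i-c_ig_i(x^{-i})$. Here $x^{-i}$ collects the other players' strategies, $g_i$ is Lipschitz, and $c_i\ge0$. The quasi-equilibria are the solutions of (8) with $f=(g_1,\dots,g_d)$ and $D=\operatorname{diag}(c_iI)$.

The operator $WD$ is monotone for all positive weights. So Corollary 9 applies whenever a quasi-equilibrium exists and $Wf$ is monotone for some weights. This is the non-strict form of Rosen's diagonal condition [17], and the weights need not be known.

**Example 1.** Suppose that the $g_i$ are linear and that $\sum_iw_i\langle g_i(x^{-i}),x^i\rangle=0$ for all $x$. In other words, the game is zero-sum after an unknown change of each player's unit of cost. Then $Wf$ is skew, hence monotone, although $f$ need not be monotone.

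## 6 Numerical example

We compare the guaranteed step sizes on a small system. Let $H_1=H_2=\mathbb R^2$, $\mu=\frac12\cdot10^{-6}$ and

$$
f(x)=(\mu x_1,\ \mu x_2-\sin x_1),\qquad Cx=(x_2,-x_2),\qquad B=C^T,\qquad D=0,\qquad\mathcal F=N_{\mathbb R^2_+}.
$$

The origin is an equilibrium. Assumption 2 holds with $P=\operatorname{diag}(10^{12},1)$ and $W=I$, and we may take $L=5/2$.

The set $\operatorname{rge}C-\operatorname{rge}(\mathcal F^{-1}+D)$ is the half-plane $\{s_1+s_2\le0\}$. The origin is not in its relative interior, so the qualification condition of [12] fails.

Equivalence of norms guarantees convergence of Algorithm 1 only for $\gamma<1/(\sqrt\kappa L)=4\cdot10^{-7}$. Since $\ln10^{12}<\frac{64}6\ln16$, Theorem 5 allows $\gamma=1/160$, which is more than $15\,000$ times larger.

## 7 Conclusions

Equilibria of passive set-valued Lur'e systems can be computed by a strongly convergent method that uses only evaluations of the data and the resolvent of the feedback. We have determined how the conditioning of the storage governs the order of the critical step size of the Tseng scheme and the number of parallel rounds. For the total number of sequential evaluations, the upper and lower bounds still differ by a factor of order $\ln\kappa$ when $\kappa$ is known, and $\ln\kappa\,(\ln\ln\kappa)^2$ when it is not. Whether this gap can be closed remains open.
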